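\documentclass[a4paper,10pt,twoside]{amsart}

\usepackage{amsmath,amssymb,enumitem}
\usepackage[square,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\indic}[1]{\boldsymbol{1}_{#1}}
\newcommand{\dd}{\mathrm{d}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\numberwithin{equation}{section}
\swapnumbers
\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[equation]{Assumption}

\title[Reaching a target before extinction: a short proof]{Reaching a target before extinction:\\ a short proof by upper semicontinuity}
\author{Claude}
\date{Autonomous unpublished manuscript}

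\begin{document}

\begin{abstract}
We give a short, self-contained proof of a theorem of Chatterjee, Cinquemani and Lygeros on steering a discrete-time Markov control process into a target set before it leaves a safe set. The state and action spaces are Borel, the action sets are compact and upper hemicontinuous in the state, the transition kernel is strongly Feller, and under each deterministic stationary policy one of the two events occurs almost surely. Then the maximal probability of success is the only bounded measurable solution of the Bellman equation, and the optimal deterministic stationary policies, which exist, are those that attain the maximum in it. The proof needs no value iteration and quotes no selection theorem. Both the solution and the policy come from the fact that maximizing over actions preserves upper semicontinuity.
\end{abstract}

\maketitle

\section{Introduction}
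\label{s:intro}

An optimal control problem can be solved in two orders. One may begin with the value function, approximate it by finite-horizon values, and show that it obeys the Bellman equation. Or one may first produce a solution of the equation, without reference to policies, and then verify that it is the value function. On an uncountable state-space both approaches must keep the functions measurable, and both must choose a maximizing action that depends measurably on the state. These steps are usually delegated to a measurable maximum theorem.

This article takes the second approach to the \textsl{reach-avoid problem}, in which a controller tries to bring a Markov process into a target set before it leaves a safe set. Finite-horizon safety and reachability were studied by \citet{APLS}. For the unbounded horizon, \citet[Theorem~2.10]{CCL} proved that the value is the minimal solution of a Bellman equation and is attained by a deterministic stationary policy. They assume compact, upper hemicontinuous action sets, a strongly Feller kernel, and termination under every Markov policy. The uncontrolled case is treated by \citet{RCSL}. \citet{TMKA} handle more general controlled models by reduction to the total-cost theory of \citet{BS}, which includes the positive dynamic programming of \citet{Blackwell}. For finite models with an additional safety constraint, where stationary policies need not suffice, see \citet{OBPY}.

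We prove the theorem of Chatterjee, Cinquemani and Lygeros in full, in about a page. The proof is built on Berge's observation that a maximum over the action set is an upper semicontinuous function of the state. This is used twice. First, an \emph{arbitrary} infimum of upper semicontinuous functions is Borel, so the least solution of the Bellman equation can be written down at once as an infimum over supersolutions. Second, the action space carries an \emph{injective} upper semicontinuous real function, and breaking ties by this function gives a maximizer whose measurability follows from one identity. A single chain of inequalities then identifies the solution with the value function and characterizes the optimal deterministic stationary policies.

The devices involved have a long history, and we claim only the way they are combined. The infimum over supersolutions is Perron's method, in the form of the Knaster--Tarski argument \citep{Tarski}. It has been applied to dynamic programming equations by \citet{Kamihigashi} and \citet{LS}. Closest in spirit is the work of \citet{BaSi}, who construct and then identify the value function of a controlled diffusion in this manner. Lemma~\ref{l:max} below is due to \citet{Berge}. The statement of Lemma~\ref{l:select} is a version of the selection theorem of \citet{DS}; see also \citet{Maitra}. Selection by a lexicographic order is classical \citep{FM,FH}, and our tie-breaking function is the characteristic function of a sequence of sets introduced by \citet{Szpilrajn}. The final chain of inequalities is the verification argument of \citet{DS}; see \citet{KS}.

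The model and the theorem occupy \S\ref{s:results}. In \S\ref{s:disc} we compare the argument with earlier ones and give two examples and a variant. The proof is in \S\ref{s:proof} and does not depend on \S\ref{s:disc}. We close in \S\ref{s:concl}.

\section{Main Results}
\label{s:results}

\subsection{Preliminaries}

Throughout, measurable means Borel measurable. A real function on a metric space is \emph{upper semicontinuous} (u.s.c.)\ if its superlevel sets $\{g\ge c\}$ are closed. Such a function is measurable and attains its maximum on every nonempty compact set. Finite sums, uniform limits and arbitrary real-valued infima of u.s.c.\ functions are u.s.c.

The state-space $X$ and the action space $A$ are nonempty Borel subsets of Polish spaces. Fix nonempty measurable sets $O\subsetneqq K\subseteq X$, the \emph{target} and the \emph{safe set}, and put $D:=K\smallsetminus O$. Each $x\in D$ has a nonempty set $A(x)\subseteq A$ of feasible actions, and
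\[
  \KK:=\{(x,a)\mid x\in D,\ a\in A(x)\}
\]
is a measurable subset of $X\times A$. The transition law $Q$ is a stochastic kernel on $X$ given $\KK$. For the state process $(x_n)_{n\ge0}$ let
\[
  \tau:=\inf\{n\mid x_n\in O\},\qquad \tau':=\inf\{n\mid x_n\notin K\},\qquad \sigma:=\tau\wedge\tau',
\]
with $\inf\emptyset=\infty$. Thus $\sigma$ is the exit time from $D$, and nothing after $\sigma$ matters.

At each time $n<\sigma$ a \emph{policy} draws an action $a_n\in A(x_n)$ from a stochastic kernel given the history $(x_0,a_0,\dots,x_n)$. Let $\Pi$ be the set of all policies. A policy $\pi$ and an initial state $x$ determine a law $\PP^\pi_x$ on trajectories \citep[Chapter~2]{HLL}, under which, for bounded measurable $u$,
\begin{equation}
\label{e:step}
  \EE^\pi_x\bigl[u(x_{n+1})\,\big|\,x_0,a_0,\dots,x_n,a_n\bigr]=\int_X Q(\dd y|x_n,a_n)\,u(y)
  \quad\text{on }\{\sigma>n\}.
\end{equation}
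Let $\FF$ be the set of \emph{measurable selectors}, that is, measurable maps $f:D\to A$ with $f(x)\in A(x)$ for all $x\in D$. The \emph{deterministic stationary policy} $f^\infty$ plays $a_n=f(x_n)$.

\subsection{The Bellman Equation and Optimal Policies}

Define
\[
  V(\pi,x):=\PP^\pi_x(\tau<\tau',\ \tau<\infty),\qquad V^\star(x):=\sup_{\pi\in\Pi}V(\pi,x).
\]
Outside $D$ both functions equal $\indic{O}$. A policy $\pi$ is \emph{optimal} if $V(\pi,x)=V^\star(x)$ for every $x$.

\begin{assumption}
\label{a:key}
We require the following.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item The sets $A(x)$, $x\in D$, are compact, and $x\mapsto A(x)$ is \emph{upper hemicontinuous} on $D$: if an open set contains $A(x)$, then it contains $A(z)$ for all $z\in D$ near $x$.
\item $Q$ is \emph{strongly Feller}: $(x,a)\mapsto\int_X Q(\dd y|x,a)\,u(y)$ is continuous on $\KK$ for every bounded measurable $u:X\to\R$.
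\item $\PP^{f^\infty}_x(\sigma<\infty)=1$ for all $f\in\FF$ and $x\in D$.
\end{enumerate}
\end{assumption}

For bounded measurable $u:X\to\R$ write
\[
  Qu(x,a):=\int_K Q(\dd y|x,a)\,u(y),\qquad
  Tu(x):=\begin{cases}
    1 & \text{if }x\in O,\\
    \max_{a\in A(x)}Qu(x,a) & \text{if }x\in D,\\
    0 & \text{if }x\notin K.
  \end{cases}
\]
The maximum exists by (a) and (b). The \emph{Bellman equation} is $u=Tu$.

\begin{theorem}
\label{t:main}
Let Assumption~\ref{a:key} hold.
\begin{enumerate}[label={\rm(\roman*)},leftmargin=*,widest=ii]
\item $V^\star$ is measurable and is the only bounded measurable solution of the Bellman equation. In particular, it is minimal among the measurable solutions with values in $[0,1]$.
\item There is a selector $f\in\FF$ that attains the maximum defining $TV^\star$, that is,
\begin{equation}
\label{e:greedy}
  V^\star(x)=\int_K Q\bigl(\dd y|x,f(x)\bigr)\,V^\star(y)\qquad\text{for all }x\in D.
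\end{equation}
For any $f\in\FF$, the policy $f^\infty$ is optimal if and only if \eqref{e:greedy} holds.
\end{enumerate}
\end{theorem}

This contains Theorem~2.10 of \citet{CCL}. There, termination is assumed for all Markov policies, and the action sets are also assumed to be weakly measurable and to admit a measurable selector. The conclusion there is minimality rather than uniqueness. Since the optimal policy in (ii) is Markov, it makes no difference whether $V^\star$ is defined over all policies or over Markov policies only.

\section{Discussion and Examples}
\label{s:disc}

\subsection{Comparison with earlier proofs}

The proof in \citet[\S4.1]{CCL} consists of four lemmas and rests on two quoted results about set-valued maps. It identifies the iterates $T^n\indic{O}$ with finite-horizon values, passes their limit through the integral and the maximum, and expands $n$-fold iterated integrals. The converse in (ii) takes a separate lemma, based on the Markov property.

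The shortest earlier argument that we know is obtained by specializing positive dynamic programming. It has three parts: value iteration from below, a measurable maximum theorem, and supermartingale verification. We keep the third part, arranged so that it also gives uniqueness and the converse. The other two are replaced as follows.
\begin{itemize}[label=$\circ$,leftmargin=*]
\item Value iteration requires one to show that the iterates are measurable and increasing, and that $T$ commutes with their limit. Step~1 of our proof involves no sequence of functions and no convergence theorem. It uses only that $T$ is monotone and that its values are u.s.c.\ on $D$.
\item The measurable maximum theorem \citep[Theorem~18.19]{AB} depends on the theory of measurable correspondences and on the selection theorem of Kuratowski and Ryll-Nardzewski. Here the selector is defined by an explicit rule, with no approximating selectors, and identity~\eqref{e:level} shows that it is measurable.
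\end{itemize}

\subsection{Two examples}

Every proof of Theorem~\ref{t:main} has to prove or quote a selection theorem. Indeed, take $D$ and $A(\cdot)$ as in Assumption~\ref{a:key}(a) and any continuous $g:\KK\to[0,1]$. Form $X$ by adding two isolated points to $D$, one the target and the other unsafe. From $(x,a)$ let the process jump to the first with probability $g(x,a)$ and to the second otherwise. Assumption~\ref{a:key} holds, and the existence statement in (ii) says exactly that $g$ has a measurable maximizer. This is why we prove Lemma~\ref{l:select} instead of citing it.

Assumption~\ref{a:key}(c) cannot be omitted. Let $X=K=\{0,1\}$ and $O=\{1\}$, and allow two actions at $0$, one that stays at $0$ and one that moves to $1$. Then $V^\star(0)=1$ and both actions satisfy \eqref{e:greedy}, but the policy that always stays has value $0$.

\subsection{Weakly Feller kernels}

Suppose that $O$ and $K$ are closed, that (a) and (c) hold, and that (b) is assumed only for bounded continuous $u$. If $u$ is bounded and u.s.c.\ on $X$ and is either nonnegative or zero outside $K$, then $\indic{K}u$ is u.s.c., and so is $Qu$ by the portmanteau theorem. If moreover $0\le u\le1$, then $Tu$ is u.s.c.\ on all of $X$. Indeed, by Lemma~\ref{l:max}, for $0<c\le1$ the set $\{Tu\ge c\}$ is the union of $O$ and a relatively closed subset of $K\smallsetminus O$, and such a union is closed. The proof in \S\ref{s:proof} therefore applies with $u$ restricted to u.s.c.\ functions. It shows that $V^\star$ is the only bounded u.s.c.\ solution of the Bellman equation and that (ii) holds. Value iteration from below would need a further argument here, because an increasing limit of u.s.c.\ functions need not be u.s.c.

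\section{Proofs}
\label{s:proof}

Assumption~\ref{a:key} is in force; the two lemmas use only part (a). For u.s.c.\ $g:\KK\to\R$ put
\[
  Mg(x):=\max_{a\in A(x)}g(x,a),\qquad x\in D.
\]

\begin{lemma}
\label{l:max}
If $g:\KK\to\R$ is u.s.c., then $Mg$ is u.s.c.\ on $D$.
\end{lemma}

\begin{proof}
Let $z_n\to z$ in $D$ with $Mg(z_n)\ge c$, and pick $b_n\in A(z_n)$ with $g(z_n,b_n)\ge c$. By upper hemicontinuity the distance from $b_n$ to the compact set $A(z)$ tends to $0$. Hence a subsequence of $(b_n)$ converges to some $b\in A(z)$, and $Mg(z)\ge g(z,b)\ge c$.
\end{proof}

\begin{lemma}
\label{l:select}
If $g:\KK\to\R$ is u.s.c., then some $f\in\FF$ satisfies $g(x,f(x))=Mg(x)$ for all $x\in D$.
\end{lemma}

\begin{proof}
Let $F_1,F_2,\dots$ be the complements of the sets in a countable base of $A$, and put
\[
  h(a):=\sum_{n\ge1}10^{-n}\,\indic{F_n}(a),\qquad a\in A.
\]
The $F_n$ are closed, so $h$ is u.s.c. The $n$-th decimal digit of $h$ is $\indic{F_n}$ and the $F_n$ separate points, so $h$ is injective.

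The maximizers of $g(x,\cdot)$ form a nonempty compact subset of $A(x)$. Let $f(x)$ be the one at which $h$ is largest. For $t\in\R$, the inequality $h(f(x))\ge t$ says that some maximizer of $g(x,\cdot)$ lies in the closed set $\{h\ge t\}$. In other words,
\begin{equation}
\label{e:level}
  \{h\circ f\ge t\}=\bigl\{M\bigl(g+\indic{\{h\ge t\}}\bigr)=Mg+1\bigr\},
\end{equation}
where the indicator is a function of the action. The set on the right is measurable by Lemma~\ref{l:max}. Hence $h\circ f$ is measurable, and so are its digits $\indic{F_n}\circ f$. The $F_n$ generate the Borel sets of $A$, so $f$ is measurable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
\emph{Step 1: the Bellman equation has a solution.}
Let $\mathcal S$ be the set of measurable $u:X\to[0,1]$ with $Tu\le u$. It contains the constant $1$. Define, pointwise,
\[
  v:=\inf_{u\in\mathcal S}Tu .
\]
Each $Tu$ here takes values in $[0,1]$, equals $\indic{O}$ outside $D$, and is u.s.c.\ on $D$ by Assumption~\ref{a:key}(b) and Lemma~\ref{l:max}. The infimum $v$ has the same three properties, so it is measurable. For $u\in\mathcal S$ we have $v\le Tu\le u$, and therefore $Tv\le Tu$. Taking the infimum gives $Tv\le v$. Thus $v\in\mathcal S$, and then $v\le Tv$ by the definition of $v$. Hence $v=Tv$.

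\smallskip
\emph{Step 2: every solution is the value function.}
Let $u=Tu$ be bounded and measurable, so that $u=1$ on $O$ and $u=0$ outside $K$. For $x\in D$ and $\pi\in\Pi$ put $e_n:=\EE^\pi_x[u(x_{n\wedge\sigma})]$. The values of $u$ outside $D$ give
\begin{equation}
\label{e:split}
  e_n=\PP^\pi_x(\tau<\tau',\ \tau\le n)+\EE^\pi_x\bigl[\indic{\{\sigma>n\}}\,u(x_n)\bigr],
\end{equation}
and the first term on the right increases to $V(\pi,x)$. By \eqref{e:step} and $u=Tu$,
\begin{equation}
\label{e:drift}
  e_n-e_{n+1}=\EE^\pi_x\bigl[\indic{\{\sigma>n\}}\bigl(u(x_n)-Qu(x_n,a_n)\bigr)\bigr]\ge0 .
\end{equation}

Let $f\in\FF$ be any selector that maximizes $Qu$; one exists by Lemma~\ref{l:select}. For $\pi=f^\infty$ the integrand in \eqref{e:drift} vanishes, so $e_n=u(x)$ for all $n$. The last term of \eqref{e:split} tends to $0$ by Assumption~\ref{a:key}(c). Hence $u(x)=V(f^\infty,x)$ for every $x\in D$, and in particular $u\ge0$. For an arbitrary policy $\pi$, \eqref{e:split} and \eqref{e:drift} now give
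\begin{equation}
\label{e:chain}
  u(x)=e_0\ge e_1\ge\lim_{n\to\infty}e_n\ge V(\pi,x).
\end{equation}
So $u=V^\star$, and $f^\infty$ is optimal. With Step~1, this proves (i), the existence of a selector satisfying \eqref{e:greedy}, and the optimality of every such selector.

Conversely, let $f\in\FF$ with $f^\infty$ optimal, and take $u=V^\star$ and $\pi=f^\infty$ in \eqref{e:chain}. The two ends agree, so $V^\star(x)=e_1=QV^\star(x,f(x))$ for every $x\in D$. This is \eqref{e:greedy}.
\end{proof}

\section{Conclusions}
\label{s:concl}

Under Assumption~\ref{a:key}, upper semicontinuity of maxima supplies both the solution of the Bellman equation and a measurable maximizer. The only probabilistic inputs are the one-step rule \eqref{e:step} and termination. Step~1 gives no numerical scheme, so computing $V^\star$ remains a separate question. We have also not considered action sets that are merely measurable in the state, for which Lemma~\ref{l:max} can fail.

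\end{document}
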